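\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{DCA-Like without Lipschitz Gradients or Bounded Iterates,\\ with Application to t-SNE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DCA-Like minimizes the sum of a differentiable function and concave functions of convex functions. Its convergence theorem assumes a Lipschitz gradient, smooth concave parts and bounded iterates. We remove these three assumptions for data definable in an o-minimal structure. Every run either has finite length and converges to a critical point, or escapes to infinity. In the second case the normalized iterates converge, under a growth condition whose exponent is sharp. No restriction is placed on the backtracking parameters, and the normalized iterates may have infinite length. As an application, the t-SNE embedding computed by DCA-Like always converges, after rescaling if necessary.
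\end{abstract}

\section{Introduction}

We study the DCA-Like algorithm of Le Thi, Le, Phan and Tran (2018) for the problem
\begin{equation}\label{model}
\min_{x\in X}\Big\{F(x)=f(x)+\sum_{i=1}^m h_i(g_i(x))\Big\}.
\end{equation}
Here $X\subset\R^n$ is nonempty, closed and convex, $f:\R^n\to\R$ is $C^1$, each $g_i:\R^n\to\R$ is convex, and each $h_i:\R\to\R$ is concave and nondecreasing.

The main result of Le Thi et al.\ (2018, Theorem 2) gives convergence of the whole sequence, with rates, for objectives that are bounded below and satisfy a Kurdyka--\L ojasiewicz (KL) assumption. It also requires that $\nabla f$ be Lipschitz, that each $h_i$ have a locally Lipschitz derivative, and that the iterates be bounded. Each of these requirements excludes standard models.

$\bullet$ The gradient of the loss $\|Ax-b\|_q^q$, $1<q<2$, is in general not even locally Lipschitz.

$\bullet$ The capped-$\ell_1$ penalty corresponds to a nondifferentiable $h_i$.

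$\bullet$ For t-SNE, the application treated by Le Thi et al., the iterates can be unbounded for an open set of starting points (Proposition \ref{escape}).

\medskip\noindent\textit{Paper's contribution.}
We assume that the data are definable in an o-minimal structure. This is stronger than the KL property, but it is the usual way of verifying that property, and it covers the models above.

First, we prove that every run either has finite length or tends to infinity, with no further assumption on \eqref{model} (Theorem \ref{main1}). We also obtain rates (Theorem \ref{rates}). To our knowledge, Theorem \ref{main1} is new even for the projected and proximal gradient methods. For those methods with $f$ merely $C^1$, Kanzow and Mehlitz (2022) study the stationarity of limit points, while the whole-sequence results of Jia et al.\ (2023) and Kanzow and Lehmann (2024) need a locally Lipschitz gradient. Absil et al.\ (2005) use no Lipschitz constant, but treat smooth unconstrained problems. Liu et al.\ (2019) allow a nonsmooth concave part when $\nabla f$ is Lipschitz. Like Bolte and Pauwels (2016), we work with the optimal value of the subproblem. Our additional idea is to treat the proximal parameter as a variable and to integrate over it.

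Second, we prove that a run which tends to infinity has a limiting direction, under a growth condition (Theorem \ref{main2}). For smooth gradient \emph{flows}, this is the version at infinity of Thom's gradient conjecture, whose classical form is due to Kurdyka et al.\ (2000). Grandjean (2007) proved it for semialgebraic functions, and Do et al.\ (2026a) proved it in every o-minimal structure. These results show that the spherical projection of the trajectory has finite length. For DCA-Like that statement is false (Example \ref{zigzag}), because backtracking accepts steps that oscillate forever. We therefore group the iterations into blocks and prove finite length for an averaged curve. Nonsmooth terms and constraints are allowed throughout.

Section \ref{overview} collects the facts we need about definable sets. Sections \ref{dca} and \ref{unbounded} state the results, and Section \ref{tsne} applies them to t-SNE. The proofs are in the appendix.

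\section{Overview of o-minimal structures}\label{overview}

An o-minimal structure is a class of subsets of the spaces $\R^N$, called \emph{definable} sets. The class contains the semialgebraic sets and is stable under Boolean operations, products and projections. Its subsets of $\R$ are the finite unions of points and intervals. A map is definable if its graph is. Sets and maps described by first-order formulas in definable objects are definable. There is such a structure containing $\exp$ and $\log$ (Wilkie, 1996).

A \emph{curve} will always mean a definable map on a subset of $\R$, not necessarily continuous. Statements about its derivative are understood outside a finite set. We use the following facts (van den Dries, 1998; van den Dries and Miller, 1996).

(O1) A definable family of nonempty sets has a definable selection. Definable sets and maps admit finite $C^1$ cell decompositions. In particular, a definable function of one variable is piecewise $C^1$ and monotone, and the number of pieces is bounded in a definable family.

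(O2) Consequently, in a definable family of curves $c$ we have $\int\|c'\|\le C\sup\|c\|$, with $C$ depending only on the family.

(O3) The sets of a definable family have a bounded number of connected components. Two points of one component can be joined within it by a continuous curve taken from a fixed definable family. This follows from definable trivialization and triangulation.

(O4) Suppose the structure is \emph{polynomially bounded}, as the semialgebraic one is. Then continuous definable maps are H\"older on compact definable sets. Moreover, as $s\downarrow0$, a definable function of $s$ is either eventually zero or asymptotic to $cs^a$ for some $c\ne0$ and $a\in\R$.

From now on, $X$, $f$, $g_i$ and $h_i$ are definable in one o-minimal structure, unless stated otherwise.

\section{DCA-Like}\label{dca}

Write $\partial h_i=-\partial(-h_i)\subset[0,\infty)$. For $x\in X$, $w_i\in\partial h_i(g_i(x))$ and $\mu>0$, put
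\[
U(y;x,w,\mu)=F(x)+\ip{\nabla f(x)}{y-x}+\sum_i w_i\big(g_i(y)-g_i(x)\big)+\frac\mu2\|y-x\|^2 .
\]
With $w=-\xi$, Algorithm 1 of Le Thi et al.\ (2018) takes the following form.

\medskip\noindent\textbf{Algorithm 1 (DCA-Like).} Fix $x^0\in X$, $\mu_0>0$, $\eta>1$ and $\delta\in(0,1)$. For $k=0,1,\dots$:
\begin{enumerate}
\item Choose $w_i^k\in\partial h_i(g_i(x^k))$.
\item Set $\mu=\mu_0$ if $k=0$, and $\mu=\max\{\mu_0,\delta\mu^{k-1}\}$ otherwise.
\item Let $y$ minimize $U(\cdot\,;x^k,w^k,\mu)$ over $X$.
\item While $F(y)>U(y;x^k,w^k,\mu)$, replace $\mu$ by $\eta\mu$ and recompute $y$.
\item Set $x^{k+1}=y$ and $\mu^k=\mu$.
\end{enumerate}

We call $x\in X$ \emph{critical} if it minimizes $\ip{\nabla f(x)}{\cdot}+\sum_iw_ig_i$ over $X$ for some $w_i\in\partial h_i(g_i(x))$. This is the criticality of $(x,g(x))$ used by Le Thi et al.

\begin{proposition}\label{welldef}
The while loop always terminates. If $x^{k+1}=x^k$, then $x^k$ is critical.
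\end{proposition}

We stop in the latter case. Thus we consider only runs with $x^{k+1}\ne x^k$ for all $k$.

\subsection{Convergence analysis of DCA-Like}

\begin{theorem}\label{main1}
The following statements hold for Algorithm 1.

(i) For each $r>0$ there is a bounded, continuous, nondecreasing function $\psi_r$, depending only on $r$, $\mu_0$ and the data, such that
\[
\|x^{k+1}-x^k\|\le\psi_r(F(x^k))-\psi_r(F(x^{k+1}))\qquad\text{whenever }\|x^k\|\le r .
\]

(ii) Either $\|x^k\|\to\infty$, or $\sum_k\|x^{k+1}-x^k\|<\infty$ and $x^k$ converges to a critical point.
\end{theorem}

By (i), the total length of the steps starting in a given ball is bounded independently of $x^0$, $\eta$ and $\delta$. This holds although $\mu^k$ may be unbounded.

\begin{theorem}\label{rates}
Suppose that the structure is polynomially bounded and that $x^k\to x^*$. Put $F^*=F(x^*)$, and let $\tau\in(0,1]$ be a H\"older exponent of $\nabla f$ near $x^*$. There is $\theta\in[1/2,1)$ such that, with $\chi=\theta(1+1/\tau)-1\ge0$, the following statements hold.

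(i) $\|x^k-x^*\|=O\big((F(x^k)-F^*)^{1-\theta}\big)$.

(ii) If $\chi=0$, then $F(x^k)$ and $x^k$ converge linearly.

(iii) If $\chi>0$, then $F(x^k)-F^*=O(k^{-1/\chi})$ and $\|x^k-x^*\|=O(k^{-(1-\theta)/\chi})$.
\end{theorem}

For $\tau=1$ these rates have the same form as those of Le Thi et al.\ (2018). Here $\theta$ is a \L ojasiewicz exponent for the optimal value of the subproblem. We do not claim that it equals the KL exponent of $F$.

\section{Unbounded runs of DCA-Like}\label{unbounded}

Put
\[
\Lambda(x,w)=\|\nabla f(x)\|+\sum_iw_i\dist(0,\partial g_i(x)).
\]
We use the following growth condition.

\medskip\noindent\textbf{(G)} The $g_i$ grow at most polynomially, and there are $K>0$ and $\gamma\in[0,1)$ such that, for all large $k$,
\[
\|w^k\|\le K,\qquad \Lambda(x^k,w^k)\le K\big(\mu^k\|x^k\|\big)^\gamma .
\]

\begin{theorem}\label{main2}
If $\|x^k\|\to\infty$ and \textup{(G)} holds, then $x^k/\|x^k\|$ converges.
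\end{theorem}

\begin{remark}
$\bullet$ The o-minimal structure is arbitrary, and $F$ need not be bounded below. The proof uses only that $\mu^k\ge\mu_0$ and that each step passes the test in line 4. It therefore covers any rule for choosing $\mu^k$ with these two properties.

$\bullet$ Suppose that $f$ is bounded below with $L$-Lipschitz gradient, and that the $g_i$ are Lipschitz and bounded below, as norms are. Then (G) holds with $\gamma=0$. Indeed, $w^k$ is bounded by concavity, $f(x^k)$ is bounded by descent, and $\|\nabla f\|^2\le2L(f-\inf f)$. This covers the least squares, logistic and squared hinge losses with capped-$\ell_1$, SCAD or logarithmic penalties.

$\bullet$ Suppose that $m=0$, $X=\R^n$ and $\inf f>-\infty$. Then $\|\nabla f(x^k)\|^2\le2\mu^k(f(x^0)-\inf f)$. So every escaping run satisfies (G) with $\gamma=1/2$, however fast $f$ grows.
\end{remark}

\subsection{Sharpness of Theorem \ref{main2}}

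In the following examples $X=\R^2$, $m=0$ and $\mu_0=1$. In the first two, the test in line 4 is passed with equality at $\mu=1$.

\begin{example}[The angular length can be infinite]\label{zigzag}
Let $f(x)=-x_1+x_2^2$ and $x^0=(0,1/2)$. Then $x^k=(k,(-1)^k/2)$, and (G) holds with $\gamma=0$. The angle between $x^k$ and $x^{k+1}$ is asymptotic to $1/k$, and the run crosses a line infinitely often. Thus neither the finite spherical length nor the non-oscillation of gradient flows (Do et al., 2026a,b) extends to DCA-Like.
\end{example}

\begin{example}[The exponent $\gamma=1$ is not allowed]\label{gammaone}
Let $f(x)=(3x_2^2-x_1^2)/2$ and $x^0=(3,1)$. Then $x^k=2^k(3,(-1)^k)$ has no limiting direction.
\end{example}

\begin{example}[The KL property cannot replace definability]
Let
\[
s=\sqrt{1+x_1^2},\qquad v=\frac{x_2}{s}-\sin\log s,\qquad f(x)=\frac1s+\frac{v^2}{1+v^2}.
\]
This function is analytic, hence KL. The first and second derivatives of $v$ are $O(1+|v|)$, so $f$, $\nabla f$ and $\nabla^2f$ are bounded. On $\{f<1/5\}$ we have $s>5$ and $|v|<1/2$. There is no critical point in this set, since $\partial_2f=0$ forces $v=0$ and then $\partial_1f\ne0$.

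By Theorem 1 of Le Thi et al.\ (2018), a run started there has no limit point and its steps tend to zero. Hence $s\to\infty$, and $\sin\log s$ accumulates at both $1$ and $-1$. So $x_2/s$ has upper limit at least $1/2$ and lower limit at most $-1/2$. Since $\|x\|\le2s$, the direction does not converge.
\end{example}

\section{Application to t-SNE in visualizing data}\label{tsne}

Let $(p_{ij})_{i\ne j}$ be a symmetric probability distribution on pairs of $N$ objects, and let $x=(x_1,\dots,x_N)$ with $x_i\in\R^s$. The t-SNE objective (van der Maaten and Hinton, 2008) is $F=\sum p_{ij}\log(p_{ij}/q_{ij})$, where
\[
q_{ij}=\frac{(1+\|x_i-x_j\|^2)^{-1}}{Z(x)},\qquad Z(x)=\sum_{i\ne j}(1+\|x_i-x_j\|^2)^{-1}.
\]
Following Le Thi et al.\ (2018), we take $f=\log Z+\text{const}$, $g_{ij}=\|x_i-x_j\|^2$ and $h_{ij}(t)=p_{ij}\log(1+t)$. We extend $h_{ij}$ by $p_{ij}t$ for $t<0$.

\begin{corollary}\label{cor}
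For every $(p_{ij})$, every $x^0$ and all $\mu_0,\eta,\delta$, exactly one of the following statements holds.

(i) The sequence $x^k$ has finite length and converges to a critical point.

(ii) The diameter $\Delta_k=\max_{i,j}\|x_i^k-x_j^k\|$ tends to infinity, and $x^k/\Delta_k$ converges to a configuration of diameter one.
\end{corollary}

Weinkove (2024, Section 5) asked whether the rescaled limit of the t-SNE gradient flow is independent of the subsequence of times. For the flow, this follows from Do et al.\ (2026a). Corollary \ref{cor} answers the same question for the discrete algorithm. Its second alternative occurs already for the simplest clustered data.

\begin{proposition}\label{escape}
Split the objects into two groups of at least two elements each. Let $p_{ij}$ equal one positive constant within the groups and zero between them. Then $\inf F=0$, and every run with $F(x^0)$ small enough satisfies Corollary \ref{cor}(ii).
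\end{proposition}

\section{Conclusions}

For definable data, DCA-Like converges with finite length unless it escapes to infinity. Neither a Lipschitz gradient nor smooth concave parts are needed. Under (G), an escaping run converges in direction. Two questions are not settled here. Example \ref{gammaone} is unbounded below, so it does not decide whether (G) is needed when $\inf_XF>-\infty$. Our analysis also does not cover the accelerated variant ADCA-Like.

\appendix
\section{Proofs}

The letters $C$ and $c$ denote positive constants whose values may change.

\subsection{The value of the subproblem}

A \emph{step} is a triple $\omega=(x,w,\mu)$ with $x\in X$, $w_i\in\partial h_i(g_i(x))$ and $\mu\ge\mu_0$. It need not pass the test in line 4. Let $y$ minimize $U(\cdot\,;\omega)$ over $X$, and put
\[
d=y-x,\qquad E=U(y;\omega),\qquad p=\mu\|d\|,\qquad \nu=d/\|d\|\quad(\text{if }d\ne0).
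\]
These are definable functions of $\omega$. Strong convexity gives $E+\frac\mu2\|d\|^2\le F(x)$, that is,
\[
\ip{\nabla f(x)}{d}+\sum_iw_i(g_i(y)-g_i(x))+\mu\|d\|^2\le0 .
\]
Since $g_i(y)-g_i(x)\ge-\dist(0,\partial g_i(x))\|d\|$, we obtain
\begin{equation}\label{basic}
p\le\Lambda,\qquad w_i|g_i(y)-g_i(x)|\le\Lambda\|d\| .
\end{equation}

Let $\tilde d$ and $\tilde p$ correspond to the same $(x,w)$ and to $\tilde\mu>\mu$. Monotonicity of the convex subdifferential gives $\ip{\mu d-\tilde\mu\tilde d}{d-\tilde d}\le0$. By Cauchy--Schwarz, $(\|d\|-\|\tilde d\|)(p-\tilde p)\le0$. Hence
\begin{equation}\label{mono}
\|\tilde d\|\le\|d\|,\qquad \tilde p\ge p .
\end{equation}

A subscript $k$ refers to the accepted step $\omega_k=(x^k,w^k,\mu^k)$. Thus $y_k=x^{k+1}$. With $\ell_k=\|d_k\|$ we have
\begin{equation}\label{descent}
F(x^{k+1})\le E_k\le F(x^k)-\tfrac12p_k\ell_k .
\end{equation}

\begin{lemma}\label{crit}
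Consider a sequence of steps with $(x,w)\to(\bar x,\bar w)$. Assume either that $\mu$ is bounded and $d\to0$, or that $\mu\to\infty$ and every step fails the test. Then $\bar x$ is critical, with weights $\bar w$.
\end{lemma}

\begin{proof}
In the second case $d\to0$ by \eqref{basic}. Failure of the test and concavity of the $h_i$ give
\[
\tfrac\mu2\|d\|^2<f(x+d)-f(x)-\ip{\nabla f(x)}{d}=o(\|d\|).
\]
So in both cases $d\to0$ and $\mu d\to0$. The point $y$ minimizes $\ip{\nabla f(x)+\mu d}{\cdot}+\sum w_ig_i$ over $X$. Pass to the limit, using that $\partial h_i$ has a closed graph.
\end{proof}

\begin{proof}[Proof of Proposition \ref{welldef}]
We have $d=0$ exactly when $x$ is critical with weights $w$, and such a step passes the test. If the loop were infinite, Lemma \ref{crit} would make $x^k$ critical with weights $w^k$. The first trial would then have been accepted.
\end{proof}

Let $S$ be a definable set of steps with $d\ne0$. We say that a definable map $b$ from $S$ to a Euclidean space \emph{controls} $S$ if, along every curve in $S$,
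\begin{equation}\label{control}
\big|\ip{\nu}{y'}+E'/p\big|\le\|b'\| .
\end{equation}

\begin{lemma}\label{ctrl}
(i) For each $r$, the set of steps with $d\ne0$ and $\|x\|\le r$ is controlled by a bounded map.

(ii) Let the $g_i$ grow at most polynomially, let $\gamma\in(0,1)$ be rational, and let $K>0$. For $\bar r\ge2$ large enough, the set
\[
S=\{\omega:\ d\ne0,\ \|x\|\ge\bar r,\ \|w\|\le K,\ \Lambda\le K(\mu\|x\|)^\gamma\}
\]
satisfies $\|d\|\le\|x\|/2$. It is controlled by a map $b$ with $\|d\|\le\|b\|\le C\|x\|^\alpha$, for some rational $\alpha\in(0,1)$.

Both sets are stable under increasing $\mu$.
\end{lemma}

\begin{proof}
Take a curve $\omega(s)$, and a point $s_0$ at which all the functions below are differentiable. The function $h_i(g_i(x(s)))-w_i(s_0)g_i(x(s))$ is maximal at $s_0$. Hence $(h_i(g_i(x)))'=w_i\,(g_i(x))'$. Likewise, $U(y(s_0);\omega(s))-E(s)$ is minimal at $s_0$. Differentiating it gives
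\begin{equation}\label{envelope}
E'=-\mu\ip{d}{x'}+\ip{(\nabla f(x))'}{d}+\sum_iw_i'\big(g_i(y)-g_i(x)\big)+\frac{\mu'}2\|d\|^2 .
\end{equation}
Put $L_i=|g_i(y)-g_i(x)|/\|d\|$. Divide \eqref{envelope} by $p$, and use $y=x+d$ and \eqref{basic}:
\begin{equation}\label{raw}
\big|\ip{\nu}{y'}+E'/p\big|\le\|d'\|+\Big\|\Big(\frac{\nabla f(x)}\mu\Big)'\Big\|+\sum_i\frac{L_i|w_i'|}{\mu}+\frac{2\Lambda|\mu'|}{\mu^2}.
\end{equation}

(i) Here $w$, $\Lambda$, $d$ and $L_i$ are bounded. Take $b=C(d,\nabla f(x)/\mu,w,1/\mu)$.

(ii) Write $\varrho=\|x\|$. The quantities $\|d\|$, $\|\nabla f(x)\|/\mu$ and $w_iL_i/\mu$ are at most $\Lambda/\mu\le C\varrho^\gamma$. This gives $\|d\|\le\varrho/2$ for large $\bar r$. Convexity and polynomial growth give $L_i/\mu\le C\varrho^q$ for a positive integer $q$.

Choose a rational $\epsilon>0$ with $\alpha:=\gamma+q\epsilon<1$. Interpolating the two bounds on $L_i/\mu$ gives $L_i/\mu\le C\varrho^\alpha w_i^{\epsilon-1}$ where $w_i>0$. Where $w_i=0$, we have $w_i'=0$ outside a finite set. The map $v=(w_1^\epsilon,\dots,w_m^\epsilon,\mu^{\gamma-1})$ is bounded, and the last two terms of \eqref{raw} are at most
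\[
C\varrho^\alpha\|v'\|\le C\|(\varrho^\alpha v)'\|+C|(\varrho^\alpha)'| .
\]
Take $b=C(d,\nabla f(x)/\mu,\varrho^\alpha v,\varrho^\alpha)$.

Stability under increasing $\mu$ follows from \eqref{mono}.
\end{proof}

The first part of the next lemma selects a point of nearly minimal slope on each level, as in Kurdyka (1998).

\begin{lemma}\label{length}
Let $S$ be one of the sets in Lemma \ref{ctrl}, and put
\[
A_r(t)=\sup\{1/p:\ \omega\in S,\ \|x\|\le r,\ E=t\},\qquad \sup\emptyset=0 .
\]
Then $\int_\R A_r<\infty$, and in case (ii) $\int_\R A_r\le Cr$ for all $r\ge1$. Every $\omega\in S$ with $\|x\|\le r$ satisfies
\begin{equation}\label{onestep}
\|d\|\le2\int_E^{F(x)}A_r(t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Let $M>0$. Where $A_r(t)>0$, choose definably in $(r,M,t)$ a step of $S$ with $\|x\|\le r$, $E=t$ and $1/p\ge\frac12\min\{A_r(t),M\}$. As a curve in $t$, it satisfies $1/p\le\|y'\|+\|b'\|$ by \eqref{control}. By (O2),
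\[
\int\min\{A_r,M\}\le C\sup\{\|y\|+\|b\|:\ \omega\in S,\ \|x\|\le r\},
\]
with $C$ independent of $r$ and $M$. Letting $M\to\infty$ proves the first assertions.

Now fix $\omega=(x,w,\mu)$ and consider the steps $(x,w,s)\in S$, $s\ge\mu$. Their value $E(s)$ is at most $F(x)$. It is continuous, being the restriction of a concave function on $(0,\infty)$. By \eqref{envelope}, $E'(s)=\frac12\|d(s)\|^2>0$. A change of variables and \eqref{mono} give
\[
\int_E^{F(x)}A_r\ge\int_\mu^\infty\frac{E'(s)}{p(s)}\,ds=\int_\mu^\infty\frac{p(s)}{2s^2}\,ds\ge\frac{p(\mu)}{2\mu}=\frac{\|d\|}2 .\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems \ref{main1} and \ref{rates}}

\begin{proof}[Proof of Theorem \ref{main1}]
Use the set in Lemma \ref{ctrl}(i), and put $\psi_r(t)=2\int_{-\infty}^tA_r$. Statement (i) follows from \eqref{descent} and \eqref{onestep}.

Suppose the run has a limit point $x^*$, and take $r=\|x^*\|+2$. By (i) and the monotonicity of $F(x^k)$, the sum of $\ell_k$ over the indices with $\|x^k\|\le r$ is finite. Choose an index at which $\|x^k-x^*\|<1$ and the tail of this sum is less than $1$. By induction, all later iterates satisfy $\|x^k\|\le r$. Hence $\sum\ell_k<\infty$ and $x^k\to x^*$.

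The weights $w^k$ are then bounded. If $\mu^k$ has a bounded subsequence, Lemma \ref{crit} shows that $x^*$ is critical. Otherwise the while loop is entered infinitely often, and Lemma \ref{crit} applies to a subsequence of the rejected steps $(x^k,w^k,\mu^k/\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
Take $r\ge\sup\|x^k\|$. The function $A_r$ is definable and integrable. By (O4), $A_r(t)\le C(t-F^*)^{-\theta}$ for $t>F^*$ close to $F^*$, with some $\theta\in[1/2,1)$. Summing Theorem \ref{main1}(i) gives (i). The numbers $e_k=E_k-F^*$ decrease strictly to $0$, and $p_k\ge1/A_r(E_k)\ge ce_k^\theta$ for large $k$.

Suppose the loop is entered at a large iteration $k$, and let $\hat d$ be the last rejected displacement. By \eqref{mono}, $\ell_k\le\|\hat d\|\le\eta\ell_k$. Rejection and H\"older continuity give $\mu^k\le C\|\hat d\|^{\tau-1}\le C\ell_k^{\tau-1}$. Since $\ell_k=p_k/\mu^k$, we get $(\mu^k)^\tau\le Cp_k^{\tau-1}$, and so
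\[
\mu^k\le Ce_k^{-\theta(1-\tau)/\tau}.
\]
At the other iterations $\mu^k\le\mu^{k-1}$. Hence this bound holds for all large $k$, after enlarging $C$. By \eqref{descent},
\[
e_{k-1}-e_k\ge p_k^2/(2\mu^k)\ge ce_k^{1+\chi}.
\]
We finish as in Attouch and Bolte (2009). If $\chi=0$, then $e_k$ decays geometrically. If $\chi>0$, treating the cases $e_k\ge e_{k-1}/2$ and $e_k<e_{k-1}/2$ separately gives $e_k^{-\chi}-e_{k-1}^{-\chi}\ge c$. Finally, $F(x^{k+1})-F^*\le e_k$.
\end{proof}

\subsection{The scale of an escaping run}

Assume now that $\|x^k\|\to\infty$ and that (G) holds. After increasing $\gamma$ and $K$, we may take $\gamma\in(0,1)$ rational. After discarding finitely many iterations, every $\omega_k$ belongs to the set $S$ of Lemma \ref{ctrl}(ii). On $S$ we have $\|y\|\ge1$ and $\|b\|\le C\|y\|^\alpha$. The values $E_k$ decrease strictly to some $E_*\ge-\infty$.

The next lemma replaces the characteristic exponents of Kurdyka et al.\ (2000).

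\begin{lemma}\label{scale}
There is a definable $C^1$ function $R:(E_*,t_0)\to[1,\infty)$, with $R'<0$ and $R(t)\to\infty$ as $t\downarrow E_*$, that has the following properties.

(i) With $r_k=R(E_k)$, we have $\|y_k\|\le2r_k$ for large $k$, and $\limsup\|y_k\|/r_k>0$.

(ii) On $S_1=\{\omega\in S:\ E_*<E<t_0,\ \|x\|\le2R(E)\}$ we have $\kappa:=1/(p|R'(E)|)\le4$.

(iii) For large $k$, we have $\omega_k\in S_1$ and $\ell_k\le8(r_k-r_{k-1})$.
\end{lemma}

\begin{proof}
(i) By Lemma \ref{length}, the sum of $\ell_l$ over the indices with $\|x^l\|\le r$ is at most $C_1r$. Let
\[
W=\{\omega\in S:\ \ip{\nu}{y}\ge\|y\|/(2C_1)\}.
\]
We claim that for each large $k$ there is $l\le k$ with $\omega_l\in W$ and $\|y_l\|\ge\|y_k\|/2$.

Put $r=\|y_k\|$. Let $k_2$ be the first index with $\|y_{k_2}\|\ge r$, and let $k_1<k_2$ be the last earlier index with $\|y_{k_1}\|\le r/2$. By convexity of the norm,
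\[
\frac r2\le\sum_{k_1<l\le k_2}\ell_l\,\frac{\ip{\nu_l}{y_l}}{\|y_l\|}.
\]
These $\ell_l$ sum to at most $C_1r$, which proves the claim.

Let $P=\{(E,\|y\|):\omega\in W\}$. For $(t,s)\in P$, choose definably a corresponding step in $W$, and write $y=s\hat y$. For fixed $t$, apply \eqref{control} to this curve in $s$:
\[
\frac1{2C_1s}\le\|\hat y'\|+\frac{\|b'\|}s\le\|\hat y'\|+\|(b/s)'\|+Cs^{\alpha-2}.
\]
By (O2), the fibers $P_t\subset[1,\infty)$ satisfy $\int_{P_t}ds/s\le C$, uniformly in $t$.

Over some interval $(E_*,t_0)$, the set $P$ is a finite union of graphs and bands. The fibers of each of these cells are points or intervals whose endpoints have bounded ratio. Consider the cells that contain $(E_l,\|y_l\|)$ for infinitely many $l$. Among their upper boundary functions, let $R$ be the largest near $E_*$.

Then $\limsup\|y_l\|/R(E_l)>0$, and $\|y_l\|\le R(E_l)$ for all large $l$ with $\omega_l\in W$. So $R(t)\to\infty$, and after decreasing $t_0$ the function $R$ is $C^1$ with $R'<0$. The index $l$ in the claim tends to infinity with $k$. Hence $\|y_k\|\le2R(E_l)\le2R(E_k)$ for large $k$.

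(ii) If this fails for every $t_0$, then (O1) gives a curve in $S_1$, parametrized by $r=R(E)\to\infty$, along which $\kappa>4$. By \eqref{control}, $\kappa\le\|y'\|+\|b'\|$. Each coordinate of $y'$ and $b'$ has a limit in $[-\infty,\infty]$, equal to that of the same coordinate of $y/r$ or $b/r$. Since $\|y\|\le3r$ and $\|b\|\le Cr^\alpha$, we get $\limsup\kappa\le3$, a contradiction.

(iii) For large $k$ and $t\in[E_k,E_{k-1}]$, we have $\|x^k\|=\|y_{k-1}\|\le2R(t)$. Thus $\omega_k\in S_1$, and (ii) gives $A_{\|x^k\|}(t)\le4|R'(t)|$. Apply \eqref{onestep}, using $F(x^k)\le E_{k-1}$.
\end{proof}

We again discard finitely many iterations, so that the conclusions of Lemma \ref{scale} hold for all $k$. Put $D=n+1$, and define on $S_1$
\[
Y=(y,R(E))\in\R^D,\qquad\Theta=(\nu,-\kappa)\in\R^D .
\]
Then $\|\Theta\|\le5$, $\|b\|\le CR(E)^\alpha$ and $\|Y_k-Y_l\|\le9|r_k-r_l|$. Along curves in $S_1$, inequality \eqref{control} becomes
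\begin{equation}\label{conormal}
|\ip{\Theta}{Y'}|\le\|b'\| .
\end{equation}

\subsection{Grouping the iterations into blocks}

We now split the run into blocks whose chords are nearly orthogonal to all the vectors $\Theta_k$ of the block. In a related spirit, Lai and Song (2025) and Chzhen and Schechtman (2026) track subgradient sequences along strata in polynomially bounded structures. We use a volume argument instead of a stratification, and it works in every o-minimal structure.

\begin{lemma}\label{blocks}
Let $\beta=(1-\alpha)/(4D+1)$. For every $T\ge1$, the indices with $r_k\in[T,2T)$ can be split into at most $CT^{1-\alpha-\beta}$ blocks $[k_1,k_2]$ of consecutive indices with the following properties. The points $Y_k$ of each block lie in a ball of diameter $T^{1-\beta}$, and
\[
\sum_{\text{blocks}}\ \max_{k_1\le k\le k_2}|\ip{\Theta_k}{Y_{k_2}-Y_{k_1}}|\le CT^{1-\beta}.
\]
The constant $C$ does not depend on $T$.
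\end{lemma}

\begin{proof}
\emph{Step 1: a good scale at each point.} Put $\varepsilon=T^{-2\beta}$ and $\rho_j=T^\alpha\varepsilon^{-j}$ for $0\le j\le2D$. Thus $\rho_{2D}=T^{1-\beta}$. For $Z\in\R^D$ define the norms
\[
N_{Z,j}(v)=\varepsilon\|v\|+\sup\{|\ip{\Theta(\omega)}{v}|:\ \omega\in S_1,\ R(E)\le2T,\ \|Y(\omega)-Z\|\le\rho_j\}.
\]
They increase with $j$ and lie between $\varepsilon\|\cdot\|$ and $6\|\cdot\|$. So the volumes of the unit balls of some two consecutive norms have ratio at most $(6/\varepsilon)^{1/2}$.

Let $\mathcal B$ be a symmetric convex body in $\R^D$. Fix a direction, let $L$ be the length of the central chord in that direction, and let $\pi$ be the orthogonal projection along it. Chord length is an even concave function on $\pi\mathcal B$, so
\[
L\vol(\pi\mathcal B)/D\le\vol\mathcal B\le L\vol(\pi\mathcal B).
\]
It follows that nested symmetric convex bodies $\mathcal B\subset\mathcal B'$ satisfy $\mathcal B'\subset D(\vol\mathcal B'/\vol\mathcal B)\,\mathcal B$. Therefore the sets
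\[
\mathcal A_j=\{Z:\ N_{Z,j}\le D(6/\varepsilon)^{1/2}N_{Z,j-1}\},\qquad1\le j\le2D,
\]
cover $\R^D$. They depend definably on $T$, since $\alpha$ and $\beta$ are rational.

\emph{Step 2: an estimate for chords.} Let $Q$ be a ball of diameter $\rho_j$, and let $Z_1,Z_2$ lie in one component of $Q\cap\mathcal A_j$. We claim that
\begin{equation}\label{chord}
|\ip{\Theta_k}{Z_2-Z_1}|\le C\varepsilon^{1/2}\rho_j\qquad\text{whenever }Y_k\in Q\text{ and }r_k\le2T .
\end{equation}
By (O3), join $Z_1$ to $Z_2$ by a continuous curve $\Gamma$ in $Q\cap\mathcal A_j$, taken from a fixed definable family. By (O2), its length is at most $C\rho_j$.

Where the supremum in $N_{\Gamma(s),j-1}(\Gamma'(s))$ is positive, choose a step $\omega(s)$ attaining at least half of it, definably in $s$ and all parameters. By \eqref{conormal},
\[
|\ip{\Theta(\omega)}{\Gamma'}|\le\|b(\omega)'\|+5\|(Y(\omega)-\Gamma)'\| .
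\]
Both $b(\omega)$ and $Y(\omega)-\Gamma$ have norm at most $C\rho_{j-1}=C\varepsilon\rho_j$. So (O2) gives $\int N_{\Gamma,j-1}(\Gamma')\le C\varepsilon\rho_j$. Since $\|Y_k-\Gamma\|\le\rho_j$ and $\Gamma$ lies in $\mathcal A_j$,
\[
|\ip{\Theta_k}{Z_2-Z_1}|\le\int N_{\Gamma,j}(\Gamma')\le C\varepsilon^{-1/2}\int N_{\Gamma,j-1}(\Gamma').
\]
This proves \eqref{chord}.

\emph{Step 3: the blocks.} For each $j\ge1$, cut $[T,2T)$ into at most $CT/\rho_j$ intervals of length at most $\rho_j/18$. The points $Y_k$ with $r_k$ in one such interval lie in a ball $Q$ of diameter $\rho_j$, which we fix. Give each index $k$ a label with three parts: the least $j$ with $Y_k\in\mathcal A_j$, the interval of scale $j$ containing $r_k$, and the component of $Q\cap\mathcal A_j$ containing $Y_k$. By (O3), there are at most $CT/\rho_j$ labels of scale $j$.

Let $k_1$ be the first index, and let $k_2$ be the \emph{last} index with the same label. Form the block $[k_1,k_2]$, and repeat from $k_2+1$. No label starts two blocks. Since $r_k$ increases, all points of a block lie in the ball $Q$ of its starting label. Thus there are at most $CT/\rho_1\le CT^{1-\alpha-\beta}$ blocks. By \eqref{chord}, the sum in the statement is at most
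\[
\sum_{j=1}^{2D}C\,\frac T{\rho_j}\,\varepsilon^{1/2}\rho_j\le CT^{1-\beta}.\qedhere
\]
\end{proof}

\subsection{A Lyapunov lemma}

The next lemma does not involve the algorithm. Its proof transforms an energy and then truncates it, a strategy also used for smooth flows by Do et al.\ (2026a). In this subsection, ``integrable'' means integrable near $r=\infty$.

\begin{lemma}\label{lyap}
Let $\sigma>0$ be rational. On a definable set $\Sigma$, let $r\ge1$, $\phi\in[0,2]$, $a\in\R$ and $\zeta\ge r^{-\sigma}$ be definable functions. Let $B$ be a bounded definable map such that, along every curve in $\Sigma$,
\begin{equation}\label{L1}
|\phi'-ar'|\le\zeta\|B'\| .
\end{equation}
Consider a path in $\Sigma$, not necessarily definable, parametrized by all large values of $r$. Suppose that along it $a$ and $\zeta$ are measurable, $\phi$ is locally Lipschitz, and
\begin{equation}\label{L2}
\frac{d\phi}{dr}\le a-\frac{\zeta^2}r+e(r)\quad\text{a.e.},
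\end{equation}
where $e\ge0$ and $r^\sigma e$ is integrable. Then $\zeta/r$ is integrable along the path.
\end{lemma}

\begin{proof}
A \emph{section} is a definable curve parametrized by all large $r$. We use the following principle.

\smallskip
(P) If a definable function $H\ge0$ is integrable along every section of its domain, then $H\le\epsilon(r)$ for large $r$, where $\epsilon$ is definable, integrable and tends to $0$.
\smallskip

This is trivial if the fibers over large $r$ are empty. Otherwise let $\epsilon(r)$ be the minimum of $1$ and the supremum of $H$ on the fiber over $r$. By (O1) there is a section with $H\ge\epsilon/2$. So $\epsilon$ is integrable, hence tends to $0$ by monotonicity, and eventually equals the supremum. This proves (P). Recall also that the derivative of a bounded curve is integrable.

\emph{Step 1: transformation.} For $(r,t)$ in the image of $(r,\phi)$, choose definably a point of the fiber at which $\zeta$ is at most twice its infimum. Let $B_0(r,t)$ be the value of $B$ there. On $[1,\infty)\times[-1,3]$, put $J=1+2\|\partial_tB_0\|_1$ where this derivative exists, and $J=1$ elsewhere. Apply \eqref{L1} with $r$ fixed. It shows that $J(r,\phi)\,\zeta\ge1$ on $\Sigma$, except over finitely many values of $\phi$ for each $r$.

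Let $\Psi(r,t)=\int_{-1}^tJ(r,s)\,ds$. It is bounded by (O2). It is also definable. Indeed, it equals $t+1$ plus twice the sum of the absolute increments of the coordinates of $B_0(r,\cdot)$ over their intervals of smoothness and monotonicity in $[-1,t]$, and these intervals are bounded in number.

For large $r$, decompose the strip into finitely many $C^1$ graphs and open bands. We do this so that on each band $J$ is continuous, $\Psi$ is $C^1$, and $J\zeta\ge1$ above it. On the bands put $q=-\partial_r\Psi/J$. Along a section of $\Sigma$ above a band, $\frac d{dr}\Psi(r,\phi)=J(\phi'-q)$. So \eqref{L1} gives
\[
\frac{|a-q|}\zeta\le\|B'\|+\Big|\frac d{dr}\Psi(r,\phi)\Big| .
\]
By (P), $|a-q|\le\epsilon(r)\zeta$ above the bands, with $\epsilon\ge0$ definable and integrable.

\emph{Step 2: truncation.} Put
\[
\lambda=r\epsilon(r)+r^{-\sigma},\qquad\tilde J=\min\{J,1/\lambda\}\le r^\sigma,\qquad\tilde\Psi(r,t)=\int_{-1}^t\tilde J(r,s)\,ds .
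\]
The function $\tilde\Psi$ is bounded. It is definable, being a finite sum of increments of $\Psi$ and of interval lengths divided by $\lambda$. Refine the decomposition so that $\tilde\Psi$ is $C^1$ on every cell, and denote its graphs by $t=t_j(r)$. Along a section $t(r)$ of a band,
\[
\partial_r\tilde\Psi+q\tilde J=\frac{d\tilde\Psi}{dr}-\frac{\tilde J}J\,\frac{d\Psi}{dr},\qquad r^{-\sigma}|\partial_r\tilde\Psi|\le\Big|\frac{d\tilde\Psi}{dr}\Big|+|t'| .
\]
Along a section of $\Sigma$ above a graph, \eqref{L1} gives $|a-t_j'|/\zeta\le\|B'\|$. By (P), there is an integrable $\epsilon_1$ such that, for large $r$,
\begin{align*}
&|\partial_r\tilde\Psi+q\tilde J|\le\epsilon_1,\qquad|\partial_r\tilde\Psi|\le r^\sigma&&\text{on the bands,}\\
&|a-t_j'|\le\epsilon_1\zeta,\qquad\Big|\frac d{dr}\tilde\Psi(r,t_j(r))\Big|\le\epsilon_1&&\text{above the graphs.}
\end{align*}
The function $\tilde\Psi$ is continuous on each cell and $r^\sigma$-Lipschitz in $t$, so it is continuous. Its gradient is locally bounded off the graphs, so it is locally Lipschitz.

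\emph{Step 3: decrease.} Along the given path, $\mathcal L(r)=\tilde\Psi(r,\phi)$ is bounded and locally Lipschitz. For almost every $r$ at which the path is above a band, \eqref{L2} gives
\[
\mathcal L'\le\epsilon_1+\tilde J\Big(\epsilon\zeta-\frac{\zeta^2}r+e\Big)\le\epsilon_1+r^\sigma e+\tilde J\zeta\,\frac{\lambda-\zeta}r\le\epsilon_1+r^\sigma e+\frac{\lambda-\zeta}r .
\]
The last inequality holds because $\tilde J\zeta\ge1$ if $\zeta\ge\lambda$, and $\tilde J\zeta\le1$ if $\zeta\le\lambda$.

For almost every $r$ with $\phi=t_j(r)$, we have $d\phi/dr=t_j'$ and $\mathcal L'=\frac d{dr}\tilde\Psi(r,t_j(r))\le\epsilon_1$. There \eqref{L2} gives $\zeta^2/r\le\epsilon_1\zeta+e$, so $\zeta/r\le\epsilon_1+r^\sigma e$.

In both cases $\mathcal L'+\zeta/r\le2\epsilon_1+r^\sigma e+\lambda/r$. The right side is integrable and $\mathcal L$ is bounded, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{main2}}

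\emph{Step 1: the averaged path.} Apply Lemma \ref{blocks} with $T=1,2,4,\dots$ Let $\bar y(r)$ be the piecewise affine function with $\bar y(r_k)=y_k$ at the endpoints of all blocks. Put $z(r)=\bar y(r)/r$. By Lemma \ref{scale}(i), $\|z\|\le2$.

On the interval $[r_{k_1},r_{k_2}]$ of a block with $k_1<k_2$, define
\[
(u,-\bar\kappa)=\frac1{r_{k_2}-r_{k_1}}\sum_{k_1<k\le k_2}\ell_k\Theta_k .
\]
The coefficients sum to at most $8$, and $u=\bar y'$. Since $Y_{k_2}-Y_{k_1}=(r_{k_2}-r_{k_1})(u,1)$, we have
\[
(r_{k_2}-r_{k_1})\,\big|\|u\|^2-\bar\kappa\big|\le8\max_{k_1\le k\le k_2}|\ip{\Theta_k}{Y_{k_2}-Y_{k_1}}| .
\]
For all other $r$, put $(u,\bar\kappa)=0$. Let
\[
e_0=\|\bar y'-u\|+\big|\|u\|^2-\bar\kappa\big| .
\]
On a gap $[r_{k-1},r_k]$ that follows a block of the window $[T,2T)$, the integral of $e_0$ is $\ell_k\le C\|y_{k-1}\|^\alpha\le CT^\alpha$. By Lemma \ref{blocks}, the blocks of this window and the gaps following them contribute at most $CT^{1-\beta}$ to $\int e_0$. They all lie in $\{r\ge T\}$. With $\sigma=\beta/2$, summing over the windows gives
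\begin{equation}\label{err}
\int^\infty r^{\sigma-1}e_0(r)\,dr<\infty .
\end{equation}

\emph{Step 2: a definable set containing the path.} Let $\Sigma$ consist of the tuples $(r,z,(c_i,\omega^i)_{i=0}^D)$ with $r\ge1$, $\|z\|\le2$, $c_i\in[0,8]$ and $\omega^i\in S_1$, subject to
\[
\|V_i\|\le C_2r^{1-\beta},\qquad\text{where}\quad V_i=\begin{cases}\big(Y(\omega^i)-(rz,r),\ b(\omega^i)\big)&\text{if }c_i>0,\\0&\text{if }c_i=0.\end{cases}
\]
On $\Sigma$ put $V=(V_i)_i$, $(u,-\bar\kappa)=\sum c_i\Theta(\omega^i)$, and
\[
\phi=\tfrac12\|z\|^2,\qquad a=\frac{\bar\kappa-\ip uz}r,\qquad\zeta=\max\{\|u-z\|,r^{-\sigma}\}.
\]
Take $C_2$ large. By Carath\'eodory's theorem, the diameter bound in Lemma \ref{blocks} and $\alpha\le1-\beta$, the functions $z,u,\bar\kappa$ of Step 1 come from a path in $\Sigma$.

Along any curve in $\Sigma$, inequality \eqref{conormal} gives $|\ip u{(rz)'}-\bar\kappa r'|\le C\|V'\|$. The left side equals $r|\ip u{z'}-ar'|$. Hence
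\[
|\phi'-ar'|\le\|z-u\|\,\|z'\|+C\|V'\|/r .
\]
Since $\|V\|\le Cr^{1-2\sigma}$,
\[
\|V'\|/r\le r^{-\sigma}\big(\|(r^{\sigma-1}V)'\|+C|(r^{-\sigma})'|\big).
\]
So \eqref{L1} holds with the bounded map $B=C(z,r^{\sigma-1}V,r^{-\sigma})$.

\emph{Step 3: conclusion.} Along the averaged path, $rz'=\bar y'-z$. Therefore
\[
r\frac{d\phi}{dr}=ra-\|u-z\|^2+(\|u\|^2-\bar\kappa)+\ip z{\bar y'-u}\le ra-\zeta^2+r^{-2\sigma}+2e_0 .
\]
This is \eqref{L2} with $e=(r^{-2\sigma}+2e_0)/r$, and $r^\sigma e$ is integrable by \eqref{err}. By Lemma \ref{lyap}, $\|z'\|\le(\zeta+e_0)/r$ is integrable. Thus $z(r)$ has a limit $z^*$.

Every index belongs to a block, so $\|y_k-\bar y(r_k)\|\le r_k^{1-\beta}$. Hence $y_k/r_k\to z^*$, and $z^*\ne0$ by Lemma \ref{scale}(i). Since $y_k=x^{k+1}$, we conclude that $x^k/\|x^k\|\to z^*/\|z^*\|$. \qed

\subsection{Proofs for t-SNE}

\begin{proof}[Proof of Corollary \ref{cor}]
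The data are definable using $\log$, and the $g_{ij}$ are quadratic. The kernel $(1+\|v\|^2)^{-1}$ dominates the norm of its gradient, so $\nabla f=\nabla Z/Z$ is bounded. Both $w_{ij}=p_{ij}/(1+g_{ij})$ and $w_{ij}\|\nabla g_{ij}\|$ are bounded. Thus (G) holds with $\gamma=0$.

The functions $f$ and $g_{ij}$ are invariant under a common translation of the points. Summing the optimality conditions of the subproblem over the points shows that $\sum_ix_i^k$ is constant. Hence $\|x^k\|\le C(1+\Delta_k)$.

If (i) fails, Theorems \ref{main1} and \ref{main2} give $\|x^k\|\to\infty$ and the convergence of $x^k/\|x^k\|$. Then $\Delta_k/\|x^k\|$ converges to a positive number, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{escape}]
We have $F\ge0$. Collapsing each group to a point and moving the two points apart gives $F\to0$.

Suppose $F(x)$ is small enough. By Pinsker's inequality, each $q_{ij}$ within a group exceeds nine times each $q_{ij}$ between the groups. Every distance between the groups then exceeds three times every distance within a group.

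Let $v$ be the difference of a point of the first group and a point of the second. For $i$ in the first group and $j$ in the second, $\|x_i-x_j-v\|<\frac23\|v\|$, so $\ip{x_i-x_j}v>0$. Translating the first group along $v$ leaves $\sum h_{ij}(g_{ij})$ unchanged and gives $Z$ a negative derivative. So $x$ is not critical. Since $F(x^k)$ decreases, alternative (i) of Corollary \ref{cor} is impossible.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Absil, P.-A., Mahony, R., and Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.

Attouch, H. and Bolte, J. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.} 116, 2009.

Bolte, J. and Pauwels, E. Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. \emph{Math. Oper. Res.} 41, 2016.

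Chzhen, E. and Schechtman, S. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.

Do, T., Jentzen, A., and Kuckuck, B. On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211, 2026a.

Do, T., Jentzen, A., and Kuckuck, B. Non-oscillation of gradient trajectories for definable potentials. arXiv:2612.33902, 2026b.

Grandjean, V. On the limit set at infinity of a gradient trajectory of a semialgebraic function. \emph{J. Differential Equations} 233, 2007.

Jia, X., Kanzow, C., and Mehlitz, P. Convergence analysis of the proximal gradient method in the presence of the Kurdyka--\L ojasiewicz property without global Lipschitz assumptions. \emph{SIAM J. Optim.} 33, 2023.

Kanzow, C. and Lehmann, L. Convergence of nonmonotone proximal gradient methods under the Kurdyka--\L ojasiewicz property without a global Lipschitz assumption. arXiv:2411.12376, 2024.

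Kanzow, C. and Mehlitz, P. Convergence properties of monotone and nonmonotone proximal gradient methods revisited. \emph{J. Optim. Theory Appl.} 195, 2022.

Kurdyka, K. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier} 48, 1998.

Kurdyka, K., Mostowski, T., and Parusi\'nski, A. Proof of the gradient conjecture of R. Thom. \emph{Ann. of Math.} 152, 2000.

Lai, L. and Song, M. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.

Le Thi, H. A., Le, H. M., Phan, D. N., and Tran, B. A DCA-Like algorithm and its accelerated version with application in data visualization. arXiv:1806.09620, 2018.

Liu, T., Pong, T. K., and Takeda, A. A refined convergence analysis of pDCA$_e$ with applications to simultaneous sparse recovery and outlier detection. \emph{Comput. Optim. Appl.} 73, 2019.

van den Dries, L. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

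van den Dries, L. and Miller, C. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 1996.

van der Maaten, L. and Hinton, G. Visualizing data using t-SNE. \emph{J. Mach. Learn. Res.} 9, 2008.

Weinkove, B. Stochastic neighborhood embedding and the gradient flow of relative entropy. arXiv:2409.16963, 2024.

Wilkie, A. J. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1996.

\endgroup
\end{document}
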